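# Asymptotic normality and likelihood ratio inference for the maximum likelihood Tweedie estimator with bounded means and heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Summary.** When normal means are observed with unequal variances, an empirical Bayes method must decide how to pool information across variance levels. We show that the nonparametric maximum likelihood estimator (NPMLE) of the prior pools optimally, and we derive its limit distribution theory. The assumptions are that the variances are known, i.i.d., independent of the means, and bounded away from zero and infinity, and that the prior is fixed and has infinite support inside a known bounded interval, over which the NPMLE is computed. No smoothness of the prior is required. At every variance above the smallest one, the resulting estimate of Tweedie's formula is root-$n$ consistent, asymptotically normal and semiparametrically efficient. If the smallest variance has positive probability, as in the homoscedastic model, the estimate at that variance is still asymptotically normal, with negligible bias and a slightly slower rate. In both cases the likelihood ratio statistic for the posterior mean has a $\chi^2_1$ limit. This gives pointwise asymptotically exact confidence intervals that need no bandwidth, bias correction or variance estimate.

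*Keywords:* empirical Bayes, nonparametric maximum likelihood, orthogonal polynomials, semiparametric efficiency, Tweedie's formula, Wilks' theorem

## 1. Introduction

Consider $n$ parallel studies, the $i$th of which reports an estimate $X_i$ of an effect $\mu_i$ together with a known standard error $\sigma_i$. A standard model for such data is

$$X_i\mid\mu_i,\sigma_i\overset{ind}{\sim}N(\mu_i,\sigma_i^2),\qquad i=1,\ldots,n,\tag{1.1}$$

$$\mu_i\overset{iid}{\sim}G,\qquad \sigma_i\overset{iid}{\sim}H,\tag{1.2}$$

where the two sequences in (1.2) are independent and $G$ and $H$ are unknown. The posterior mean $\delta_G(x,s)=\mathbb E(\mu\mid X=x,\sigma=s)$ is given by Tweedie's formula (Robbins, 1956). It is the optimal estimate under squared error, and it corrects for selection bias (Efron, 2011).

Fu, James and Sun (preprint) proposed to estimate $\delta_G$ by NEST, a kernel method that borrows strength from studies with similar standard errors, and studied the convergence of its average risk to the Bayes risk. Their work raises two questions that average risk does not answer. What is the best way to pool studies of different precision? And how uncertain is the resulting estimate for a study with given $(x,s)$?

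A natural candidate for optimal pooling is the NPMLE of Kiefer and Wolfowitz (1956), which can be computed by convex programming (Koenker and Mizera, 2014). Its global convergence rates are well understood. Near-parametric rates are known for homoscedastic errors (Jiang and Zhang, 2009), heteroscedastic errors (Jiang, 2020; Soloff et al., 2025) and, for marginal rules, correlated errors (Han and Zhang, 2026). The optimal order of the homoscedastic regret is also known (Polyanskiy and Wu, 2021; Chen and Wu, 2026). These results give neither limit distributions nor efficiency.

Distribution theory is much scarcer. Lambert and Tierney (1984) and Böhning and Patilea (2005) proved asymptotic normality in Poisson and power series mixtures. Van de Geer (1997) gave general sufficient conditions in terms of least favourable directions. For normal mixtures with finitely many components, Zhang and Volgushev (2026) obtained parametric rates. Confidence intervals for $\delta_G$ have instead been constructed from conservative localization or from worst-case bias bounds (Ignatiadis and Wager, 2022). To our knowledge, no limit distribution has been available for the NPMLE of a normal posterior mean when the prior has infinite support, even with equal variances.

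We supply this theory under two assumptions. The prior has infinite support inside a known bounded interval, on which the NPMLE is computed, and the standard errors are bounded away from zero and infinity. There are three main results.

First, the NPMLE is efficient for every linear functional of $G$ that has an unbiased estimator with finite variance. As a consequence it estimates $\delta_G(x,s)$ efficiently, at rate $n^{-1/2}$, whenever $s$ exceeds the smallest possible standard error. Second, if the smallest standard error has positive probability, the estimate at that level is asymptotically normal at a slower rate, and its bias is negligible. Third, Wilks' theorem holds for $\delta_G(x,s)$ in both cases. For regular parameters a $\chi^2$ limit is what general theory leads one to expect (Murphy and van der Vaart, 1997). For the irregular case it contrasts with monotone function estimation, where the limit is nonstandard (Banerjee and Wellner, 2001).

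All three results follow from one structural fact. The NPMLE behaves like an orthogonal series estimator whose number of terms is determined by $n$ and the true distribution. The positivity constraint on the prior is asymptotically inactive on these terms. Everything beyond them contributes only $O_p(n^{-1/2})$.

The paper is organized as follows. Section 2 describes the estimator and the efficiency bound. Section 3 states the theorems and the main steps of the argument. Section 4 gives an application to meta-analysis and discusses limitations. Section 5 contains the proofs.

## 2. Tweedie's Formula and the Maximum Likelihood Approach

Section 2.1 defines the estimator and the confidence interval. Section 2.2 formulates optimal pooling as a projection problem.

### 2.1. The estimator and the likelihood ratio interval

Let $\Theta=[-M,M]$, let $\mathcal G$ be the set of probability measures on $\Theta$, and let $\phi_s$ be the $N(0,s^2)$ density. For $G'\in\mathcal G$ write $f^{G'}_s(x)=\int\phi_s(x-\theta)\,dG'(\theta)$, and put $f_s=f_s^G$. Tweedie's formula is

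$$\delta_{G'}(x,s)=x+s^2\,\frac{\partial_xf_s^{G'}(x)}{f_s^{G'}(x)}.$$

The NPMLE $\hat G$ is any maximizer over $\mathcal G$ of $\ell_n(G')=\sum_i\log f^{G'}_{\sigma_i}(X_i)$. We write $\hat\delta=\delta_{\hat G}$.

Let $z_\alpha$ be the upper $\alpha/2$ normal quantile. The likelihood ratio interval is

$$\mathrm{CI}_n(x,s)=\left\{\delta_{G'}(x,s):\ G'\in\mathcal G,\ \ 2\{\ell_n(\hat G)-\ell_n(G')\}\le z_\alpha^2\right\}.$$

The hypothesis $\delta_{G'}(x,s)=d$ is the linear constraint $\int(\theta-d)\phi_s(x-\theta)\,dG'=0$, so the profile likelihood is the value of a convex program. Similarly, with

$$L_{x,s}(\theta)=\{\theta-\delta_G(x,s)\}\,\phi_s(x-\theta),$$

we have $\int L_{x,s}\,dG=0$ and

$$\delta_{G'}(x,s)-\delta_G(x,s)=\frac{\int L_{x,s}\,dG'}{f_s^{G'}(x)}.\tag{2.1}$$

It is therefore enough to study linear functionals of $\hat G$.

### 2.2. Optimal pooling across variances

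Let $P$ be the law of $(X,\sigma)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. Define

$$\kappa_\theta(x,\sigma)=\frac{\phi_\sigma(x-\theta)}{f_\sigma(x)},\qquad (B\psi)(\theta)=\mathbb E(\psi\kappa_\theta)=\mathbb E\{\psi(X,\sigma)\mid\mu=\theta\}.$$

Every $B\psi$ with $\psi\in L^2(P)$ is an entire function of $\theta$. Let $\mathcal F$ be the set of these functions.

If $F=B\psi$, the sample mean of $\psi$ is unbiased for $\int F\,dG$. With equal variances, $F$ determines $\psi$. With unequal variances many $\psi$ give the same $F$, and each is a way of pooling. The one with least variance, denoted $\psi_F$, is the projection of any of them on the closed span $\mathcal T$ of $\{\kappa_\theta:\theta\in\Theta\}$. We identify $F$ with $\psi_F$, so that $\mathcal F$ is a Hilbert space with

$$\|F\|=\|\psi_F\|,\qquad F(\theta)=\langle F,\kappa_\theta\rangle\quad(\theta\in\mathbb R),\qquad \int F\,dG=\langle F,1\rangle.$$

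Suppose that $G\in\mathcal G$ has infinite support. The path $(1+th)\,dG$, with $h$ bounded and centred, has score $\int h(\theta)\kappa_\theta\,dG$. An element of $\mathcal F$ orthogonal to all these scores is constant on the support of $G$, and hence constant everywhere. So the scores are dense in the centred part of $\mathcal T$. Scores for $H$ are orthogonal to $\mathcal T$, because $\mathbb E(\kappa_\theta\mid\sigma)=1$. It follows that $\psi_F-\int F\,dG$ is the efficient influence function of $\int F\,dG$ (van der Vaart, 1998, Chapter 25).

The space $\mathcal F$ contains all polynomials when $\sigma$ is bounded. It also contains $L_{x,s}$ whenever $s$ exceeds the lower endpoint $\sigma_l$ of the support of $H$. To see this, take $s'\in(\sigma_l,s)$. The bounded function

$$\mathbb 1\{\sigma\le s'\}\,\phi_{\sqrt{s^2-\sigma^2}}(x-X)\big/H([\sigma_l,s'])$$

is mapped by $B$ to $\phi_s(x-\theta)$, and the derivative in $x$ is handled in the same way.

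## 3. Asymptotic Properties of the NPMLE

Section 3.1 states the assumptions and the theorems. Section 3.2 explains the main steps of the proofs.

### 3.1. Asymptotic setup and main theorems

Throughout, Models 1.1 and 1.2 hold with $G$, $H$ and $M$ fixed.

ASSUMPTION 1. *The support of $G$ is infinite and is contained in $(-M,M)$.*

The prior may be continuous, singular or discrete, and its weights may decay arbitrarily fast.

ASSUMPTION 2. *The support of $H$ has smallest point $\sigma_l>0$ and largest point $\sigma_u<\infty$.*

This includes the homoscedastic case $\sigma_l=\sigma_u$. Write $\nu_n(\psi)=n^{-1/2}\sum_i\{\psi(X_i,\sigma_i)-\mathbb E\psi\}$.

THEOREM 1. **(Efficiency).** *Under Assumptions 1–2, for every $F\in\mathcal F$,*

$$\sqrt n\left(\int F\,d\hat G-\int F\,dG\right)=\nu_n(\psi_F)+o_p(1).$$

*Hence $\int F\,d\hat G$ is regular and asymptotically efficient.*

THEOREM 2. **(Limit law of the Tweedie estimator).** *Under Assumptions 1–2, for every fixed $x\in\mathbb R$,*

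$$\frac{\hat\delta(x,s)-\delta_G(x,s)}{\mathrm{se}_n(x,s)}\ \Rightarrow\ N(0,1)$$

*in each of the following cases.*

*(a) $s>\sigma_l$. Here $\mathrm{se}_n^2=\|L_{x,s}\|^2/\{nf_s(x)^2\}$, and $\hat\delta(x,s)$ is asymptotically efficient.*

*(b) $s=\sigma_l$ and $h_0:=H(\{\sigma_l\})>0$. Here*

$$\mathrm{se}_n^2=\frac{s\,m_n^{3/2}}{3\pi\,h_0\,n\,f_s(x)}.$$

*The integers $m_n\to\infty$ are nonrandom, do not depend on $x$, and satisfy $m_n\le\{1+o(1)\}\log n/\log\log n$. If $G$ dominates a positive multiple of Lebesgue measure on some interval, then $m_n\sim\log n/\log\log n$.*

The two cases together cover $H$-almost every $s$. The next theorem shows that the user need not estimate either standard error, or know which case applies.

THEOREM 3. **(Wilks' theorem).** *Under Assumptions 1–2, in both cases of Theorem 2,*

$$2\left[\ell_n(\hat G)-\max\left\{\ell_n(G'):G'\in\mathcal G,\ \delta_{G'}(x,s)=\delta_G(x,s)\right\}\right]\ \Rightarrow\ \chi^2_1.$$

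*Thus $\mathbb P\{\delta_G(x,s)\in\mathrm{CI}_n(x,s)\}\to1-\alpha$. Moreover, $\mathrm{CI}_n(x,s)$ is contained in $\hat\delta(x,s)\pm\{z_\alpha+o_p(1)\}\,\mathrm{se}_n$. The $\chi_1^2$ limit also holds for the constraint $\int F\,dG'=\int F\,dG$, for any nonconstant $F\in\mathcal F$.*

### 3.2. Main steps

We divide the argument into three propositions, all under Assumptions 1–2. Represent $G'\in\mathcal G$ by

$$v=\sqrt n\int\kappa_\theta\,d(G'-G)=\sqrt n\,(f^{G'}/f-1)\in\mathcal F.$$

The vector $v$ determines the moments of $G'$, and hence $G'$ itself. Let $\mathcal C_n$ be the convex set of these vectors, and let $\hat v$ correspond to $\hat G$. For an entire function $F$ write

$$F[v]=\sqrt n\int F\,d(G'-G),$$

so that $F[v]=\langle F,v\rangle$ when $F\in\mathcal F$. The random entire function $Z(\theta)=\nu_n(\kappa_\theta)$ satisfies $Z[v]=\nu_n(v)$ and $\int Z\,dG=0$.

The first proposition replaces the log-likelihood by $\Lambda(v)=Z[v]-\|v\|^2/2$.

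PROPOSITION 1. *Uniformly over $v\in\mathcal C_n$ with $\|v\|\le n^{1/20}$, we have $\ell_n(G')-\ell_n(G)=\Lambda(v)+o_p(1)$. The suprema of $\ell_n(G')-\ell_n(G)$ and of $\Lambda(v)$ over the rest of $\mathcal C_n$ tend to $-\infty$ in probability.*

Call a monic polynomial $\omega$ with all its roots in $\Theta$ a *node polynomial*. Let $V_\omega$ be the span of $\kappa_\theta$ and its $\theta$-derivatives at the roots, of orders below the multiplicities. Then $\dim V_\omega=\deg\omega$, and the orthogonal complement $V_\omega^\perp$ in $\mathcal F$ consists of the functions divisible by $\omega$.

For any entire $F$, let $\Pi_\omega F$ be the unique element of $V_\omega$ such that $F-\Pi_\omega F$ is divisible by $\omega$. On $\mathcal F$ this is the orthogonal projection. For an orthonormal basis $(e_j)$ of $V_\omega$ we have $\Pi_\omega Z=\sum_j\nu_n(e_j)e_j$, which is the stochastic error of an orthogonal series estimator. The second proposition is the structural fact described in Section 1.

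PROPOSITION 2. *There are nonrandom node polynomials $\omega_n$, whose degrees $m_n$ have the properties listed in Theorem 2, such that*

$$\|\Pi_{\omega_n}\hat v-\Pi_{\omega_n}Z\|=o_p(1),\qquad\|\hat v-\Pi_{\omega_n}\hat v\|=O_p(1).$$

Neither bound contains a logarithmic factor. This is why no approximation rate for $\psi_F$, and no smoothness of $G$, is needed.

The proof starts from the gradient characterization of the maximizer (Lindsay, 1983). It also uses the idea that the integral of a squared orthogonal polynomial controls all higher moments, which is familiar from finite mixtures (Lindsay, 1989; Wu and Yang, 2020; Zhang and Volgushev, 2026). The new ingredient is that, for a function in $\mathcal F$ with many zeros, dividing out one zero reduces the norm by a factor that tends to zero. Directions therefore pass from unconstrained to negligible within a bounded number of dimensions.

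The last proposition treats case (b). It shows that the NPMLE then acts like a sinc kernel estimator, of the kind used by Zhang (1997), applied to the most precise studies. Define

$$K_T(y)=\frac1{2\pi}\int_{-T}^T\{x-\delta_G(x,s)-is^2\lambda\}\,e^{i\lambda(y-x)}\,d\lambda,\qquad\psi^{(m)}=\frac{\mathbb 1\{\sigma=s\}}{h_0}\,K_{\sqrt m/s}(X).$$

PROPOSITION 3. *Let $s=\sigma_l$ and $h_0>0$. As $m\to\infty$, we have $\|\psi^{(m)}\|^2\sim s f_s(x)m^{3/2}/(3\pi h_0)$, and $\|\Pi_\omega L_{x,s}-\psi^{(m)}\|=o(m^{3/4})$ uniformly over node polynomials $\omega$ of degree $m$.*

## 4. An Application and Limitations

### 4.1. The mean effect in a meta-analysis

Let $\bar\mu$ and $\tau^2$ be the mean and variance of $G$. The usual estimate of $\bar\mu$ weights $X_i$ by $1/(\tau^2+\sigma_i^2)$ (DerSimonian and Laird, 1986). With $\tau^2$ known, its asymptotic variance is $V_{\rm IV}=1/\mathbb E\{(\tau^2+\sigma^2)^{-1}\}$.

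COROLLARY 1. *Under Assumptions 1–2, $\sqrt n(\int\theta\,d\hat G-\bar\mu)\Rightarrow N(0,V)$ with $V\le V_{\rm IV}$. The inequality is strict whenever $H$ is not a point mass.*

### 4.2. Limitations

Infinite support is necessary in Theorem 1. If a nonzero polynomial $p$ vanishes on the support of $G$, then $\int p^2\,d\hat G\ge0=\int p^2\,dG$. This rules out a nondegenerate centred normal limit.

Our results are pointwise in $G$ and in $(x,s)$. We do not claim coverage uniformly over priors, and the normal approximation may be slow when $G$ is close to a prior with few atoms. The proofs use a fixed bound $M$, so they do not cover unbounded priors or the NPMLE computed over the whole line.

## 5. Proofs

Constants $C$ may depend on $G$, $H$, $M$, $x$ and $s$. Entire functions are real on the real line unless complex scalars are evidently needed, in which case we work in the complexified space.

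### 5.1. Preliminaries

Let $\zeta$ be standard complex normal, so that $\mathbb E|\zeta|^{2j}=j!$. For fixed $\sigma$ and $\theta$, the map $\psi\mapsto F(z)=\int\psi(y)\phi_\sigma(y-z)\,dy$ is an isometry from $L^2\{N(\theta,\sigma^2)\}$ onto the entire functions with $\mathbb E|F(\theta+\sigma\zeta)|^2<\infty$ (Bargmann, 1961). The function $F$ determines $\psi$, whatever the value of $\theta$. Averaging over $\theta\sim G$, the same map is an isometry from $L^2(f_\sigma)$ onto the entire functions with

$$\|F\|_\sigma^2:=\mathbb E|F(\mu+\sigma\zeta)|^2<\infty.$$

It maps polynomials onto polynomials, and these are dense because $f_\sigma$ has Gaussian tails. For any measurable family $(F_\sigma)$ it follows that

$$F=\int F_\sigma\,dH\quad\Longrightarrow\quad\|F\|^2\le\int\|F_\sigma\|_\sigma^2\,dH.\tag{5.1}$$

Equality holds for the family obtained from $\psi_F$.

Jensen's inequality gives $f_\sigma(y)\ge C^{-1}\phi_\sigma(y-\bar\mu)$. Therefore

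$$\|\kappa_z(\cdot,\sigma)\|_{L^2(f_\sigma)}\le C\exp\{|z-\bar\mu|^2/(2\sigma^2)\},\qquad z\in\mathbb C.\tag{5.2}$$

In particular, norm convergence in $\mathcal F$ implies locally uniform convergence.

Let $\omega$ have large degree $m$. Apply the maximum principle to $F/\omega$, for unit vectors $F\in V_\omega^\perp$, on the disc of radius $\sigma_l\sqrt m$. With (5.2) this gives

$$\|\kappa_z-\Pi_\omega\kappa_z\|\le e^{m/2+C\sqrt m}\left(\frac{|z|+M}{\sigma_l\sqrt m}\right)^m,\qquad|z|\le\sigma_l\sqrt m.\tag{5.3}$$

Since the $\kappa_\theta$ span a dense subspace, it follows that

$$\sup_{\deg\omega=m}\|F-\Pi_\omega F\|\to0\quad\text{as }m\to\infty,\qquad F\in\mathcal F.\tag{5.4}$$

### 5.2. Proof of Proposition 1

Let $r=v/\sqrt n$ and suppose that $\|r\|\le\eta_n:=n^{-9/20}$. Expanding $\kappa_\theta$ about $\bar\mu$ gives $r=\sum_{j\ge1}d_jb_j$, where

$$d_j=\int(\theta-\bar\mu)^j\,d(G'-G),\qquad b_j=\frac{\mathrm{He}_j\{(X-\bar\mu)/\sigma\}}{\sigma^j\,j!}\,\kappa_{\bar\mu}.$$

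The function $\kappa_{\bar\mu}$ is bounded, and the Hermite polynomial $\mathrm{He}_j$ has Gaussian $L^4$ norm at most $3^{j/2}\sqrt{j!}$. Hence $\|b_j\|_4\le C^j/\sqrt{j!}$. By (5.1), $\|(\theta-\bar\mu)^j\|\le C^j\sqrt{j!}$, so

$$|d_j|\le a_j:=C^j\min(\eta_n\sqrt{j!},\,1).$$

Using $\min(t,1)\le t^{19/20}$, we obtain

$$\alpha_n:=\sum_ja_j\|b_j\|_4\le C\eta_n^{19/20}=O(n^{-0.42}).$$

Bounding term by term and taking expectations gives, uniformly in $r$,

$$\sum_i|r(X_i,\sigma_i)|^3=O_p(n\alpha_n^3)=o_p(1),$$

$$\Big|\sum_ir(X_i,\sigma_i)^2-n\|r\|^2\Big|\le\sqrt n\sum_{j,l}a_ja_l|\nu_n(b_jb_l)|=O_p(\sqrt n\,\alpha_n^2)=o_p(1),$$

$$|\nu_n(v)|\le\sqrt n\sum_ja_j|\nu_n(b_j)|=O_p(n^{0.08}).$$

The first two bounds and a Taylor expansion of $\log(1+r)$ prove the first claim. On the sphere $\|v\|=n^{1/20}$, the third bound shows that both criteria equal $-n^{0.1}/2+O_p(n^{0.08})$. Both are concave and vanish at $v=0$, so the second claim follows. ∎

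### 5.3. Three lemmas for Proposition 2

For $a\in\Theta$ let $D_aF(z)=\{F(z)-F(a)\}/(z-a)$. Zeros are counted with multiplicity.

LEMMA 1. *$D_a$ maps $\mathcal F$ into itself. There are finite constants $\varepsilon_m\downarrow0$ such that $\|D_aF\|\le\varepsilon_m\|F\|$ whenever $F\in\mathcal F$ has at least $m$ zeros in $\Theta$, one of which is $a$.*

*Proof.* Let $w_\sigma$ be the density of $\mu+\sigma\zeta$ on $\mathbb C$, and put $\|g\|_{\sigma,+}^2=\int(1+|z|^2)|g|^2w_\sigma$.

We first claim that for each $\eta>0$ there is an $N$ with the following property: for all $\sigma\in[\sigma_l,\sigma_u]$, every entire $g$ with $\|g\|_{\sigma,+}\le1$ is within $\eta$ of a polynomial of degree at most $N$, in the norm $\|\cdot\|_\sigma$. If not, take counterexamples $(\sigma_N,g_N)$. The weights $w_\sigma(z)$ are positive and jointly continuous. By Montel's theorem, along a subsequence $\sigma_N\to\sigma$ and $g_N\to g$ locally uniformly. The factor $1+|z|^2$ controls the tails, so $g_N\sqrt{w_{\sigma_N}}\to g\sqrt{w_\sigma}$ in $L^2(\mathbb C)$. A polynomial within $\eta/2$ of $g$ in $\|\cdot\|_\sigma$ is then eventually within $\eta$ of $g_N$ in $\|\cdot\|_{\sigma_N}$. This is a contradiction.

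Now let $\|F\|\le1$, and write $F=\int F_\sigma\,dH$ with equality in (5.1). We have $\|D_aF_\sigma\|_{\sigma,+}\le C\|F_\sigma\|_\sigma$. This follows from (5.2) together with $|z-a|\ge|z|/2$ for $|z|\ge2M$, and the maximum principle for $|z|\le2M$.

Project each $D_aF_\sigma$ on the polynomials of degree at most $N$, and integrate over $H$. By (5.1), $D_aF$ lies in $\mathcal F$, has norm at most $C$, and is within $C\eta$ of a polynomial of degree at most $N$. Hence $\{D_aF:\|F\|\le1,\ a\in\Theta\}$ is relatively compact in $\mathcal F$.

Finally, let $F_m$ be unit vectors with at least $m$ zeros in $\Theta$, including $a_m$. Then $D_{a_m}F_m$ has at least $m-1$ zeros in $\Theta$. By Hurwitz's theorem every norm limit point of this sequence is zero. Thus $\|D_{a_m}F_m\|\to0$. ∎

LEMMA 2. *For every large $k$ there are a node polynomial $p_k$ of degree $k$ and a unit vector $A_k=p_k^2g_k\in\mathcal F$ such that:*

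*(i) $g_k$ is entire, has no zeros in $|z|\le2M$, and is positive on $\Theta$;*

*(ii) $|F(z)|\le2\|F\|\,|A_k(z)|$ for $|z|\le2M$ and all $F\in\mathcal F$ divisible by $p_k^2$;*

*(iii) $p_k$ is the monic orthogonal polynomial of degree $k$ for the measure $g_k\,dG$.*

*Proof.* Take $k$ with $4M\varepsilon_{2k}\le1$, and any node polynomial $p$ of degree $k$. Let $N(z)$ be the norm of the functional $F\mapsto(F/p^2)(z)$ on $V_{p^2}^\perp$. It is finite, and it is positive because $p^2\in\mathcal F$. Let $A=p^2g$ be the normalized representer of this functional at $z=0$, so that $g(0)>0$.

Write a unit vector $F\in V_{p^2}^\perp$ as $\langle F,A\rangle A+F_1$. Then $(F_1/p^2)(0)=0$. By Lemma 1, $F_1/z$ lies in $V_{p^2}^\perp$ and has norm at most $\varepsilon_{2k}$. Hence

$$N(z)\le|g(z)|+|z|\,\varepsilon_{2k}N(z).$$

So $0<N(z)\le2|g(z)|$ for $|z|\le2M$. This gives (i) and (ii) for every $p$.

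The space $V_{p^2}$ is spanned by the successive divided differences of $\theta\mapsto\kappa_\theta$ at the roots of $p^2$. These are linearly independent and continuous in the roots. For $F\in V_{p^2}^\perp$, the value $(F/p^2)(z)$ is the divided difference of $F$ at those roots and $z$. Therefore $g$ depends continuously on the roots of $p$, uniformly on $\Theta$.

Map the ordered roots of $p$ to the ordered roots of the degree $k$ orthogonal polynomial for $g\,dG$. This polynomial exists because $G$ has infinite support. We obtain a continuous map of the compact convex set of ordered $k$-tuples in $\Theta$ into itself. Brouwer's theorem gives a fixed point, which satisfies (iii). ∎

Write $\Pi_k=\Pi_{p_k^2}$ and $\beta_k=\int A_k\,dG>0$. For entire $F$ define the seminorm

$$\rho_k(F)=\sup_\Theta\left|\frac{F-\Pi_kF}{A_k}\right|,$$

where the ratio is extended by continuity. By Lemma 2(ii),

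$$\rho_k(F)\le2\|F-\Pi_kF\|,\qquad F\in\mathcal F.\tag{5.5}$$

The next lemma says that a nonnegative function with a small integral has a small projection, lying in a fixed set of low complexity.

LEMMA 3. *For every large $k$ there are finitely many nonrandom vectors $u_1,u_2,\ldots\in V_{p_k^2}$, with $\sum_jj\|u_j\|\le C\varepsilon_{2k}$, such that every entire $Q$ that is nonnegative on $\Theta$ satisfies*

$$\Pi_kQ=\sum_jc_ju_j\quad\text{for some coefficients}\quad|c_j|\le\beta_k^{-1}\int Q\,dG+\rho_k(Q).$$

*Proof.* We drop the subscript $k$ from $p,g,A,\beta,\rho$. Let $q_0,\ldots,q_k$ be the orthonormal polynomials for $g\,dG$, so that $\beta gq_k^2=A$.

By the interlacing of zeros (Szegő, 1975, Section 3.3),

$$\frac{q_{i-1}(z)}{q_i(z)}=\sum_l\frac{\gamma_l}{z-\theta_l},$$

where the $\theta_l\in\Theta$ are the roots of $q_i$ and $\gamma_l>0$. The sum of the $\gamma_l$ is the ratio of the leading coefficients, which equals $\int\theta q_{i-1}q_ig\,dG\le M$. By Lemma 1 and downward induction from $(k,k)$, all the $gq_iq_j$ belong to $\mathcal F$, and

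$$\|gq_{i-1}q_j\|\le M\varepsilon_{i+j}\|gq_iq_j\|.$$

We have $M\varepsilon_m\le1/2$ for all but finitely many $m$. So for $d=2k-i-j\ge1$,

$$\|\beta gq_iq_j\|\le\prod_{m=2k-d+1}^{2k}M\varepsilon_m\le C\varepsilon_{2k}2^{-d}.\tag{5.6}$$

Let $R$ be the polynomial of degree below $2k$ that matches $Q/g$ and its derivative at the roots of $p$. Then $gR\in\mathcal F$ and $\Pi_kQ=\Pi_k(gR)$. By (5.5),

$$|Q-gR|\le aA\ \text{ on }\Theta,\qquad a:=\rho(Q)+2\|gR\|.$$

We may assume $a>0$. The polynomial $R+ap^2$ has degree $2k$, is nonnegative on $\Theta$, and has integral at most $\int Q\,dG+2a\beta$ against $g\,dG$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1),

$$R+ap^2=U_1^2+(M^2-\theta^2)U_2^2,\qquad\deg U_1\le k,\quad\deg U_2\le k-1.$$

By Assumption 1, $M^2-\theta^2$ is bounded below on the support of $G$. Hence $U_1$ and $(M\pm\theta)U_2$ have squared $L^2(g\,dG)$ norms at most $C(\int Q\,dG+a\beta)$. Expanding them in the $q_i$ gives

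$$R+ap^2=\sum_{i,j\le k}c_{ij}\,\beta q_iq_j,\qquad|c_{ij}|\le C\Big(\beta^{-1}\int Q\,dG+a\Big).$$

Comparing leading coefficients shows that the $(k,k)$ term is $ap^2$. Therefore

$$gR=\sum_{(i,j)\ne(k,k)}c_{ij}\,\beta gq_iq_j.$$

At most $d+1$ pairs $(i,j)$ share a value of $d$. So (5.6) yields $\|gR\|\le C\varepsilon_{2k}(\beta^{-1}\int Q\,dG+a)$. Substituting this in the definition of $a$ gives $a\le C\{\beta^{-1}\int Q\,dG+\rho(Q)\}$ for large $k$. Take the $u_j$ to be the vectors $C\,\Pi_k(\beta gq_iq_j)$, listed in order of increasing $d$. The bound on $\sum_jj\|u_j\|$ follows from (5.6). ∎

### 5.4. Proof of Proposition 2

**Choice of the degree.** By (5.3), $\beta_k\le\sup_\Theta A_k\le\exp(-k\log k+Ck)$. Let $k=k_n$ be the largest integer with $\beta_k\ge n^{-1/2}$, so that

$$\beta_{k+1}<n^{-1/2}\le\beta_k.\tag{5.7}$$

Put $\omega_n=p_k^2$ and $m_n=2k$. Since every $\beta_k$ is positive, $m_n\to\infty$. The upper bound on $\beta_k$ gives $m_n\le\{1+o(1)\}\log n/\log\log n$.

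Lemma 2(ii) with $F=p_k^2$, together with (5.1), gives $g_k\ge1/(2\|p_k^2\|)\ge\exp(-k\log k-Ck)$ on $\Theta$. If $G$ dominates a multiple of Lebesgue measure on an interval, then $\int p_k^2\,dG\ge e^{-Ck}$ by the minimum property of Legendre polynomials. In that case $\log\beta_k=-k\log k+O(k)$, and $m_n\sim\log n/\log\log n$.

**Two consequences of (5.7).** For entire $F$ and $v\in\mathcal C_n$,

$$\big|(F-\Pi_{k+1}F)[v]\big|\le\rho_{k+1}(F)\sqrt n\int A_{k+1}\,d(G'+G)\le\rho_{k+1}(F)\{\langle A_{k+1},v\rangle+2\}.\tag{5.8}$$

We also claim that $\Delta=\Pi_{k+1}-\Pi_k$ has bounded trace norm:

$$\|\Delta\|_{\rm tr}\le2+o(1).\tag{5.9}$$

Let $F\in\mathcal F$ be a unit vector divisible by $p_{k+1}^2$. It is the difference of $F+2A_{k+1}$ and $2A_{k+1}$. Both are nonnegative on $\Theta$, have integral at most $4\beta_k$, and have $\rho_k\le6$. By Lemma 3, $\Pi_kF=\sum_jc_ju_j$ with $|c_j|\le20$.

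So the $(l+1)$th singular value of $N=\Pi_k(I-\Pi_{k+1})$ is at most $20\sum_{j>l}\|u_j\|$. Summing over $l\ge0$ gives $\|N\|_{\rm tr}\le20\sum_jj\|u_j\|\to0$. The operators $\Pi_k\Pi_{k+1}\Pi_k$ and $\Pi_{k+1}\Pi_k\Pi_{k+1}$ have the same nonzero eigenvalues, and the ranks of $\Pi_k$ and $\Pi_{k+1}$ differ by two. Hence $(I-\Pi_k)\Pi_{k+1}$ has the nonzero singular values of $N$ together with two more equal to one. Since $\Delta=(I-\Pi_k)\Pi_{k+1}-N$, (5.9) follows.

**The quadratic problem.** The next lemma is stated for a general function $\xi$ in place of $Z$, as this is needed for Theorem 3. Let $S=\Pi_{p_k^2p_{k+1}^2}$, so that $\Pi_k=\Pi_kS$ and $\Pi_{k+1}=\Pi_{k+1}S$.

LEMMA 4. *Let $\xi=\xi_n$ be random entire functions such that $\int\xi\,dG=0$, $\rho_k(\xi)+\rho_{k+1}(\xi)=O_p(1)$, and $\mathbb E\langle S\xi,u\rangle^2\le C\|u\|^2$ for all nonrandom $u\in\mathcal F$. Let $v$ maximize $\xi[v]-\|v\|^2/2$ over $\mathcal C_n$. Then*

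$$\|\Pi_k\xi-\Pi_kv\|=o_p(1),\qquad\|v-\Pi_kv\|=O_p(1).$$

*In particular, $\langle u_n,v\rangle=O_p(\|u_n\|)$ for nonrandom $u_n\in\mathcal F$.*

*Proof.* Let $v$ correspond to $\tilde G$. Put

$$w=\Pi_k\xi-\Pi_kv,\qquad d=\|v-\Pi_kv\|,\qquad\gamma=\xi[v]-\|v\|^2.$$

Regard $v$ as an entire function. Then $\int(\xi-v)\,dG=0$ and $\int(\xi-v)\,d\tilde G=\gamma/\sqrt n$. Moving $\tilde G$ towards a point mass cannot increase the criterion. Hence

$$Q:=\gamma/\sqrt n-\xi+v\ge0\ \text{ on }\Theta,\qquad\int Q\,dG=\gamma/\sqrt n.$$

In particular $\gamma\ge0$. By Lemma 3, (5.5) and (5.7),

$$w=\frac{\gamma}{\sqrt n}\,\Pi_k1-\sum_jc_ju_j,\qquad|c_j|\le3\gamma+2d+\rho_k(\xi).$$

The $u_j$ are nonrandom, so $\mathbb E\sum_j|\langle u_j,\Pi_k\xi\rangle|\le C\sum_j\|u_j\|\to0$. Therefore

$$\|w\|+|\langle w,\Pi_k\xi\rangle|\le o_p(1)\,(1+\gamma+d).\tag{5.10}$$

Expanding the definition of $\gamma$ gives the identity

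$$\gamma+\|w\|^2+d^2=\langle w,\Pi_k\xi\rangle+\langle\Delta S\xi,v\rangle+(\xi-\Pi_{k+1}\xi)[v].\tag{5.11}$$

To bound the last two terms, note that $\|v-\Pi_k\xi\|\le\|w\|+d$. By (5.9) and the spectral decomposition of $\Delta$, both $\|\Delta S\xi\|$ and $|\langle\Delta S\xi,\Pi_k\xi\rangle|$ have bounded expectation. So does $|\langle A_{k+1},\Pi_k\xi\rangle|$. With (5.8), the last two terms of (5.11) are at most $O_p(1)(1+\|w\|+d)$. Thus

$$\gamma+\|w\|^2+d^2\le o_p(1)\,\gamma+O_p(1)\,(1+\|w\|+d).$$

It follows that $\gamma$ and $d$ are $O_p(1)$. Then (5.10) gives $\|w\|=o_p(1)$. ∎

**Conclusion.** We check that $\xi=Z$ satisfies the conditions of Lemma 4. First, $\langle SZ,u\rangle=\nu_n(Su)$ has second moment at most $\|u\|^2$. Next, for $j\in\{k,k+1\}$, the function

$$\frac{Z(z)-\Pi_jZ(z)}{A_j(z)}=\frac{\nu_n(\kappa_z-\Pi_j\kappa_z)}{A_j(z)}$$

is analytic on $|z|\le2M$. By Lemma 2(ii), its second moment is at most 4 at each point of the boundary circle. Cauchy's formula gives $\mathbb E\rho_j(Z)\le4$.

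So Lemma 4 applies to the maximizer $v_0$ of $\Lambda$. Convexity of $\mathcal C_n$ gives

$$\Lambda(v_0)-\Lambda(v)\ge\|v-v_0\|^2/2,\qquad v\in\mathcal C_n.\tag{5.12}$$

By Proposition 1, $\Lambda(v_0)-\Lambda(\hat v)=o_p(1)$. Hence $\|\hat v-v_0\|=o_p(1)$, which completes the proof. ∎

### 5.5. Proof of Proposition 3

By Plancherel's theorem, $\int K_T^2\sim s^4T^3/(3\pi)$. After the substitution $y\mapsto T(y-x)$, dominated convergence gives $\int K_T^2f_s\sim f_s(x)\int K_T^2$. This proves the formula for $\|\psi^{(m)}\|$.

Write $L_{x,s}(\theta)=\int c(\lambda)e^{i\lambda\theta}\,d\lambda$, where

$$c(\lambda)=\frac1{2\pi}\{x-\delta_G(x,s)-is^2\lambda\}\,e^{-i\lambda x-s^2\lambda^2/2}.$$

Put $t=s|\lambda|/\sqrt m$ and fix $\eta\in(0,1)$. Split $L_{x,s}=L_-+L_0+L_+$ according to whether $t<1-\eta$, $|t-1|\le\eta$ or $t>1+\eta$. The function $\chi(t)=\log t+(1-t^2)/2$ is concave, with a unique maximum $\chi(1)=0$.

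*High frequencies.* In the Newton interpolation polynomial of $e^{i\lambda\theta}$ at the roots of $\omega$, the $j$th coefficient has modulus at most $|\lambda|^j/j!$. Apply (5.1) to a family supported on $\sigma=s$. By Minkowski's inequality, a node polynomial of degree $j\ge1$ has norm at most

$$h_0^{-1/2}\{s(j!)^{1/(2j)}+2M\}^j\le Cs^j\sqrt{j!}\,e^{C\sqrt j}.$$

The norm of $\Pi_\omega F$ is at most that of any interpolant of $F$ in $\mathcal F$. So for $t\ge1$,

$$\|\Pi_\omega e^{i\lambda\cdot}\|\le e^{C\sqrt m}\sum_{j<m}\frac{(s|\lambda|)^j}{\sqrt{j!}}\le t^me^{m/2+C\sqrt m}.$$

Hence $\|\Pi_\omega L_+\|\le e^{C\sqrt m}\int_{1+\eta}^\infty te^{m\chi(t)}\,dt\to0$.

*Middle frequencies.* Let $K_-=K_{(1-\eta)\sqrt m/s}$ and $K_+=K_{(1+\eta)\sqrt m/s}$, and put $\psi_\pm=\mathbb 1\{\sigma=s\}K_\pm(X)/h_0$. Then $B\psi_-=L_-$ and $B(\psi_+-\psi_-)=L_0$. Since $f_s$ is bounded, Plancherel's theorem gives

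$$\|\Pi_\omega L_0\|+\|\psi^{(m)}-\psi_-\|\le C\sqrt\eta\,m^{3/4}.$$

*Low frequencies.* The vector $\Pi_\omega L_-$ is the $L^2(P)$ projection of $\psi_-$ on $V_\omega$. So it remains to show that $\psi_-$ is within $o(m^{3/4})$ of $V_\omega$. Define

$$u=\int_{t<1-\eta}c(\lambda)\int e^{i\lambda\theta}\,\kappa_{\theta+is^2\lambda}\,dG(\theta)\,d\lambda.$$

By (5.3), the distance from $u$ to $V_\omega$ is at most $\exp\{m\chi(1-\eta/2)+C\sqrt m\}$ for large $m$. This tends to zero.

The identity $\phi_s(y-\theta-is^2\lambda)=\phi_s(y-\theta)\,e^{i\lambda(y-\theta)+s^2\lambda^2/2}$ shows that $u(\cdot,s)=K_-$. For $\sigma>s$, the function $u(\cdot,\sigma)f_\sigma$ is the convolution of $K_-f_s$ with $\phi_{\sqrt{\sigma^2-s^2}}$. So $u(\cdot,\sigma)$ is a conditional expectation of $K_-$, and its $L^2(f_\sigma)$ norm is at most $Cm^{3/4}$. By (5.2), this norm is also bounded in $m$ for each fixed $\sigma>s$. Dominated convergence in $\sigma$ now gives $\|u-h_0\psi_-\|=o(m^{3/4})$.

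All these bounds are uniform in $\omega$. Letting $m\to\infty$ and then $\eta\to0$ completes the proof. ∎

### 5.6. Proofs of Theorems 1 to 3

We treat two situations together.

- $L=F-\int F\,dG$ for a nonconstant $F\in\mathcal F$, and $\psi_n=\psi_L$.
- $L=L_{x,s}$ in case (b) of Theorem 2, and $\psi_n=\psi^{(m_n)}$.

Put $J_n=\|\psi_n\|$. By (5.4) or Proposition 3,

$$\sup_{2k\le\deg\omega\le2k+3}\|\Pi_\omega L-\psi_n\|=o(J_n),\qquad\|SL\|=O(J_n).\tag{5.13}$$

Also $T_n:=\nu_n(\psi_n)/J_n\Rightarrow N(0,1)$. In the second situation this follows from Lindeberg's theorem, since $\mathbb E\psi_n\to0$ and $\sup|\psi_n|/J_n=O(m_n^{1/4})=o(\sqrt n)$.

Let $j\in\{k,k+1\}$ and $a\in\Theta$, and take $\omega=p_j^2\cdot(\theta-a)$. Then $(L-\Pi_jL)(a)=(\Pi_\omega L-\Pi_jL)(a)$, and $\Pi_\omega L-\Pi_jL$ is an element of $\mathcal F$ divisible by $p_j^2$. Lemma 2(ii) and (5.13) give $\rho_j(L)=o(J_n)$. By (5.8), uniformly over $v\in\mathcal C_n$,

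$$\big|L[v]-\langle\Pi_{k+1}L,v\rangle\big|\le o(J_n)\{|\langle A_{k+1},v\rangle|+2\}.\tag{5.14}$$

For fixed $t\in\mathbb R$, the function $\xi=Z+tL/J_n$ therefore satisfies the conditions of Lemma 4. Let $v_t$ be the corresponding maximizer. By (5.13), (5.14) and Lemma 4,

$$L[v_t]=\langle\Pi_kL,v_t\rangle+o_p(J_n)=\nu_n(\Pi_kL)+t\|\Pi_kL\|^2/J_n+o_p(J_n).$$

That is,

$$L[v_t]/J_n=T_n+t+o_p(1).\tag{5.15}$$

Moreover, (5.14) gives, uniformly over $v\in\mathcal C_n$,

$$|L[v]-L[v_0]|/J_n\le\{1+o(1)\}\|v-v_0\|+o_p(1).\tag{5.16}$$

*Theorem 1.* Since $\|\hat v-v_0\|=o_p(1)$, (5.15) and (5.16) give $L[\hat v]/J_n=T_n+o_p(1)$. In the first situation this is the stated expansion, which is trivial for constant $F$. Regularity and efficiency follow from Section 2.2 and van der Vaart (1998, Lemma 25.23).

*Theorem 2.* On the set $\|v\|\le n^{1/20}$, each moment of $G'$ converges uniformly to that of $G$. Hence $f_s^{G'}(x)\to f_s(x)$ uniformly on this set. By (2.1),

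$$\hat\delta(x,s)-\delta_G(x,s)=\frac{J_n\{T_n+o_p(1)\}}{\sqrt n\,f_s(x)}.$$

In case (a), $L_{x,s}\in\mathcal F$ and $J_n=\|L_{x,s}\|$. By (2.1), the efficient influence function is $\psi_{L_{x,s}}/f_s(x)$, so $\hat\delta(x,s)$ is efficient. In case (b), Proposition 3 gives $J_n$.

*Theorem 3.* Define the convex function

$$\Phi_n(t)=\max_{v\in\mathcal C_n}\{\Lambda(v)+tL[v]/J_n\}.$$

It has the nondecreasing subgradient $L[v_t]/J_n$. By monotonicity, (5.15) holds uniformly on compact sets of $t$. Integrating gives

$$\Phi_n(t)-\Phi_n(0)=T_nt+t^2/2+o_p(1),$$

again uniformly on compact sets. Since $\Phi_n$ is convex and $T_n$ is tight, $\inf_t\Phi_n(t)=\Phi_n(0)-T_n^2/2+o_p(1)$.

The set $\mathcal G$ is weakly compact and convex, and the criterion is concave and continuous in $G'$ and affine in $t$. The minimax theorem (Sion, 1958) gives

$$\inf_t\Phi_n(t)=\max\{\Lambda(v):v\in\mathcal C_n,\ L[v]=0\}.$$

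The constraint set contains $v=0$, so Proposition 1 applies to both the constrained and the unconstrained maximum. The likelihood ratio statistic is therefore $T_n^2+o_p(1)$, which converges to $\chi^2_1$.

Finally, Proposition 1 and (5.12) show that $\|v-v_0\|\le z_\alpha+o_p(1)$ uniformly over the priors that define $\mathrm{CI}_n$. The bound on the interval follows from (5.16) and (2.1). ∎

### 5.7. Proof of Corollary 1

Apply Theorem 1 to $F(\theta)=\theta-\bar\mu$, so that $V=\|F\|^2$. The function

$$\psi^\circ=V_{\rm IV}\,(X-\bar\mu)/(\tau^2+\sigma^2)$$

satisfies $B\psi^\circ=F$ and $\|\psi^\circ\|^2=V_{\rm IV}$. Hence $V\le V_{\rm IV}$, with equality only if $\psi^\circ\in\mathcal T$.

For a polynomial $q$, let $q_\sigma$ be the polynomial with $\mathbb E\{q_\sigma(X)\mid\mu,\sigma\}=q(\mu)$. For every $u\in\mathcal T$, the quantity $\mathbb E\{u\,q_\sigma(X)\mid\sigma\}$ is almost surely constant. Indeed, it equals $q(\theta)$ when $u=\kappa_\theta$, and constancy is preserved by linear combinations and $L^2$ limits. Stein's lemma gives

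$$\mathbb E\{\psi^\circ q_\sigma(X)\mid\sigma\}=V_{\rm IV}\,\frac{\mathbb E\{(\mu-\bar\mu)q(\mu)\}+\sigma^2\,\mathbb Eq'(\mu)}{\tau^2+\sigma^2}.$$

If $H$ is not a point mass, constancy forces $\mathbb E\{(\mu-\bar\mu)q(\mu)\}=\tau^2\,\mathbb Eq'(\mu)$ for every polynomial $q$. Then $G$ has the moments of $N(\bar\mu,\tau^2)$ with $\tau>0$. This is impossible for a bounded prior. ∎

## References

Banerjee, M. and J. A. Wellner (2001). Likelihood ratio tests for monotone functions. *Ann. Statist. 29*, 1699–1731.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math. 14*, 187–214.

Böhning, D. and V. Patilea (2005). Asymptotic normality in mixtures of power series distributions. *Scand. J. Statist. 32*, 115–131.

Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint.

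DerSimonian, R. and N. Laird (1986). Meta-analysis in clinical trials. *Controlled Clinical Trials 7*, 177–188.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Fu, L. J., G. M. James, and W. Sun. Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Preprint.

Han, Q. and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc. 117*, 1149–1166.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist. 14*, 2272–2297.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist. 27*, 887–906.

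Koenker, R. and I. Mizera (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc. 109*, 674–685.

Lambert, D. and L. Tierney (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist. 12*, 1388–1399.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist. 11*, 86–94.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist. 17*, 722–740.

Murphy, S. A. and A. W. van der Vaart (1997). Semiparametric likelihood ratio inference. *Ann. Statist. 25*, 1471–1509.

Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab. 1*, 157–163.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math. 8*, 171–176.

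Soloff, J. A., A. Guntuboyina, and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Statist. Soc. B 87*, 1–32.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

van de Geer, S. (1997). Asymptotic normality in mixture models. *ESAIM Probab. Statist. 1*, 17–33.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist. 48*, 1981–2007.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica 7*, 181–193.

Zhang, Y. and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. Preprint.
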